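# Efficiency of Composite Likelihood in Symmetry-Constrained Gaussian Graphical Models: A Classification of Clustered Networks

Claude

*Autonomous unpublished manuscript*

We determine the clustered Gaussian networks, ordinary graphical models included, on which conditional composite likelihood stays within a constant factor of full efficiency over the whole parameter space. They are the networks whose components are of complete bipartite or complete split type. In the first case the sharp factor is 2 in every dimension. For a complete split graph with $m$ hubs it is asymptotic to $m^2/4$. On every other network the loss is unbounded, and at any fixed sample size the estimate can be indefinite with probability arbitrarily close to one. We also identify the networks on which the estimate is always positive definite, and all colored graphs on which it equals the maximum likelihood estimate.

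**Key Words:** Colored graph; Concentration matrix; Forbidden subgraph; Godambe information; Jordan algebra; Pseudo-likelihood.

## 1. INTRODUCTION

The composite likelihood of Besag (1974) multiplies the conditional densities of each variable given the rest, and so avoids determinants and matrix inversion. Gao and Massam (2015) applied it, with a penalty, to the colored Gaussian graphical models of Højsgaard and Lauritzen (2008). Their main example is a clustered network, in which all edges between two given clusters share one parameter. Noting that colored models are not closed exponential families, they described the loss of efficiency as slight.

In this article we ask on which networks the loss is in fact slight. We measure it by the largest ratio of asymptotic variances between the composite likelihood estimator and the maximum likelihood estimator (MLE), over all parameter functions and all true values. The answer is not governed by sparsity or decomposability. For the complete graph on $p$ vertices the ratio is 1, and deleting one edge raises it to about $p^2/4$. For the four-cycle it is 2, and deleting one edge makes it infinite. One consequence is that selecting the correct edge classes can be arbitrarily worse than making no selection.

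Earlier work gives conditions for full efficiency, examples, and bounds that depend on the true parameter. Besag (1977) computed efficiencies for Gaussian lattice fields. Mardia et al. (2009) proved full efficiency for closed exponential families; see also Kenne Pagui, Salvan, and Sartori (2015). Roycraft and Rajaratnam (2023) studied when the Gaussian estimator exists. For the related score matching estimator, Forbes and Lauritzen (2015) proved equality with the MLE when the model is a Jordan algebra, and noted that otherwise the estimate need not be positive definite. Nagai and Yano (2026) characterized full efficiency of score matching by an equality of score spaces. Koehler, Heckett, and Risteski (2023) bounded the loss of both methods through functional inequalities, whose constants can diverge near the boundary of the parameter space. We know of no earlier characterization of bounded loss, even for uncolored graphs.

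Section 2 fixes notation and Section 3 states the results. Section 4 draws the consequences for penalized estimation. Sections 5 and 6 treat a numerical example and the five-cluster design of Gao and Massam. All proofs are in the supplementary materials that follow the conclusion.

## 2. PRELIMINARIES

### 2.1 COLORED MODELS AND CLUSTERED NETWORKS

Let $\mathcal G$ be a graph on $p$ vertices, with vertex classes $V_1,\dots,V_k$ and edge classes $E_1,\dots,E_l$. Let $T^{V_a}$ be the diagonal indicator matrix of $V_a$, let $T^{E_s}$ be the adjacency matrix of $E_s$, and let $L$ be the span of these matrices. The RCON model consists of the laws $N_p(0,\Sigma)$ with $\Theta=\Sigma^{-1}\in L$.

We write $D=\operatorname{diag}\Theta$ and $R=D^{-1/2}\Theta D^{-1/2}$, and denote the condition number of $R$ by $\kappa(\Theta)$. The Frobenius norm is $|\cdot|$, and $L^\perp$ is the corresponding complement of $L$ among symmetric matrices. For vectors, $x\vee y=xy^T+yx^T$.

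A *clustered network* is specified by clusters $V_a$ of sizes $p_a\ge1$, a graph $\mathcal H$ on the clusters, and a set of *linked* clusters, each of size at least two. Every edge $ab$ of $\mathcal H$ gives one edge class, made of all pairs between $V_a$ and $V_b$. Every linked cluster gives one edge class, made of all pairs inside it. There are no other edges. We put $z_a=\mathbf 1_{V_a}/\sqrt{p_a}$.

Singleton clusters give all ordinary graphical models. Each edge class joins a fixed pair of vertex classes, so the RCON and RCOR models of a clustered network coincide.

**Definition.** A connected component of $\mathcal H$ is of

- *bipartite type* if it is complete bipartite and has no linked cluster;
- *split type* if its clusters can be divided into *hubs*, each adjacent to all other clusters of the component, and *non-hubs*, which are unlinked and pairwise nonadjacent. Either family may be empty.

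The network is *tame* if every component is of one of these types.

### 2.2 COMPOSITE LIKELIHOOD

Let $C$ be the sample covariance matrix of $n$ observations with known mean zero. Up to a constant, the composite log-likelihood is $-nf/2$, where

$$f(\Theta)=\operatorname{tr}(C\Theta D^{-1}\Theta)-\log\det D .$$

The estimator $\hat\Theta$ minimizes $f$ over the matrices of $L$ with positive diagonal. As in Gao and Massam's algorithm, positive definiteness is not imposed.

The derivative of $\Theta\mapsto\Theta D^{-1}\Theta$ in the direction $A$ is

$$\mathcal TA=\Theta D^{-1}A+AD^{-1}\Theta-\Theta D^{-2}(\operatorname{diag}A)\Theta .$$

For $\Theta\succ0$, define the Fisher inner product $\langle A,B\rangle_\Theta=\operatorname{tr}(\Sigma A\Sigma B)$, with norm $\|\cdot\|_\Theta$, and the symmetric form

$$h(A,B)=\langle\mathcal TA,B\rangle_\Theta=2\operatorname{tr}(D^{-1}A\Sigma B)-\sum_j A_{jj}B_{jj}/\theta_{jj}^2. \tag{1}$$

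Cauchy–Schwarz gives $A_{jj}^2\le\theta_{jj}(A\Sigma A)_{jj}$, so

$$\sum_jA_{jj}^2/\theta_{jj}^2\le\operatorname{tr}(D^{-1}A\Sigma A)\le h(A,A)\le2\operatorname{tr}(D^{-1}A\Sigma A). \tag{2}$$

Thus $h$ is an inner product. Let $\Pi_\Theta$ be the $h$-orthogonal projection onto $L$. The derivative of $f$ is

$$df(A)=\operatorname{tr}(C\,\mathcal TA)-\operatorname{tr}(D^{-1}A)=\operatorname{tr}\{(C-\Sigma)\mathcal TA\}=h(A,\Theta C\Theta-\Theta), \tag{3}$$

where the first expression does not require $\Theta\succ0$.

The *loss* $\Lambda(\Theta)$ is the largest ratio, over linear functions of $\Theta$, of the asymptotic variance of $\hat\Theta$ to that of the MLE. We put $\Lambda^*=\sup_\Theta\Lambda(\Theta)$.

**Lemma 1.** *For $C\succ0$, the estimator $\hat\Theta$ exists, is unique, and is analytic in $C$. As $n\to\infty$, $\sqrt n(\hat\Theta-\Theta)$ converges in law to $\sqrt2\,\Pi_\Theta\xi$, where $\xi$ is standard Gaussian for the Fisher inner product. In the associated operator norm,*

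$$\Lambda(\Theta)=\|\Pi_\Theta\|^2\le2\kappa(\Theta).$$

This is the usual sandwich formula in geometric form.

## 3. EFFICIENCY OF COMPOSITE LIKELIHOOD ESTIMATION

### 3.1 MODELS WITHOUT LOSS

**Theorem 1.** *For any colored graph, the following are equivalent:*

1. *$\Lambda(\Theta)=1$ on a nonempty open subset of the model;*
2. *$\hat\Theta$ is the MLE for every $C\succ0$;*
3. *$T^{E_s}T^{V_a}T^{E_t}+T^{E_t}T^{V_a}T^{E_s}\in L$ for all $s,t,a$.*

*If no component of $\mathcal G$ is a single edge, these conditions hold exactly when $L$ is a Jordan algebra, that is, closed under squaring. For a clustered network they hold exactly when every component of $\mathcal G$ is complete.*

The exception is needed: two disjoint edges of one color, with four distinct vertex colors, satisfy condition 3 but do not give a Jordan algebra. The proof starts from an invariant subspace criterion of the kind introduced by Kruskal (1968). Counts of colored two-step paths similar to condition 3 are used for other purposes by Biaggi, Draisma, and Mišinová (2025) and Chojecki et al. (2026).

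### 3.2 NETWORKS WITH BOUNDED LOSS

From now on the model is a clustered network. Both likelihoods factor over the components of $\mathcal H$, so $\Lambda$ is the maximum of the losses of the components. By Theorem 1, a component with one cluster has no loss.

**Theorem 2.** *Let $\mathcal H$ be connected, with at least two clusters.*

*(a) If it is of bipartite type, then*
$$\Lambda(\Theta)\le1+\rho^2<2,\qquad \rho=1-\lambda_{\min}(R).$$
*If each side has at least two clusters, equality is attained for every $\rho\in(0,1)$, and so $\Lambda^*=2$.*

*(b) Suppose it is of split type, with $m$ variables in hubs, of which $m_0$ lie in unlinked hubs of size at least two. Then*
$$\Lambda^*\le\tfrac14(1+2\sqrt{m_0})^2(m+2)(m+3).$$
*If all clusters are singletons and there are at least two non-hubs, then*
$$1+\lfloor m^2/4\rfloor\le\Lambda^*\le(m+2)(m+3)/4.$$

Our main result is that there are no other cases, and that the distinction is already present in finite samples.

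**Theorem 3.** *A clustered network has $\Lambda^*<\infty$ if and only if it is tame. More precisely:*

*(a) Suppose it is tame, $0<\alpha<1$, and $n\ge81(\Lambda^*)^2k(k+3)/\alpha$. For every true $\Theta$, with probability at least $1-\alpha$,*
$$\hat\Theta\succ0\quad\text{and}\quad\|\hat\Theta-\Theta\|_\Theta^2\le\frac{5\Lambda^*k(k+3)}{\alpha n}.$$

*(b) Suppose it is not tame. There is a singular positive semidefinite $R_0\in L$ with unit diagonal such that, for $R_\epsilon=(1-\epsilon)R_0+\epsilon I$,*
$$\liminf_{\epsilon\downarrow0}\Lambda(R_\epsilon)/\kappa(R_\epsilon)>0,$$
*and, for every fixed $n\ge k$,*
$$\lim_{\epsilon\downarrow0}\Pr\nolimits_{R_\epsilon}(\hat\Theta\text{ has a negative eigenvalue})=1.$$

By Lemma 1, there is no intermediate behavior: the worst-case loss either stays bounded or grows linearly in the condition number. Imposing positive definiteness does not repair (b). When $\hat\Theta$ is indefinite, the strictly convex function $f$ has no minimizer in the positive definite cone.

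### 3.3 POSITIVE DEFINITENESS

**Theorem 4.** *In a clustered network, $\hat\Theta\succ0$ for every $C\succ0$ if and only if every component of $\mathcal G$ is complete or complete bipartite.*

For a connected uncolored graph, the four theorems give the following table. Each graph belongs to the first row that describes it.

| Graph | $\Lambda^*$ | Positive definiteness of $\hat\Theta$ |
|---|---|---|
| Complete | $1$ | Always |
| Complete bipartite | At most $2$ | Always |
| Complete split, $m$ hubs | $m^2/4+O(m)$ | Not always, but with probability tending to 1 uniformly in $\Theta$ |
| Any other | $\infty$ | Infimum over $\Theta$ of its probability is $0$, for each $n\ge p$ |

## 4. REMARKS ON PENALIZED ESTIMATION

Gao and Massam (2015, Theorems 1 and 2) use the SCAD penalty with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. They show that a local solution removes the null edge classes with probability tending to one, and has the limit law of $\hat\Theta$ in the true submodel. By Lemma 1, $n$ times its squared Fisher error has a limit law with mean at least $2\Lambda(\Theta)$. If the true network is not tame, this mean is unbounded. By continuity, it remains unbounded over parameters at which every class of that network is nonzero.

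Suppose instead that all possible edge classes are kept and no penalty is used. By Theorem 1 the estimator is then the MLE of the full clustered model, and the corresponding mean is at most $k(k+3)$ at every parameter. Correct selection can therefore increase the asymptotic error by an arbitrarily large factor.

Refitting the selected network by maximum likelihood avoids this, and is cheap. A matrix of $L$ preserves the span of $z_1,\dots,z_k$ and acts as a scalar on the contrasts within each cluster. By this standard reduction (Archakov and Hansen 2024), the refit inverts only $k\times k$ matrices.

## 5. A NUMERICAL EXAMPLE

Take four unlinked clusters and $\Theta=I+\rho(z_a\vee z_b+z_c\vee z_d)$, and fit the path $a-b-c-d$. Changing the signs of the variables in $V_c\cup V_d$ shows that $A=z_b\vee z_c$ is orthogonal to the other classes in the Fisher, sensitivity and variability matrices. With $\sigma=(1-\rho^2)^{-1}$, the variance ratio for the middle class is therefore

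$$\frac{\|A\|_\Theta^2\,\|\mathcal TA\|_\Theta^2}{h(A,A)^2}=\frac{2\sigma^2\cdot4(\sigma+1)}{(4\sigma)^2}=\frac{1+\sigma}2 .$$

Adding the class $ad$ gives a four-cycle. The proof of Theorem 2(a) shows that its loss at the same parameter is $1+\rho^2$.

| $\rho$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| Path, middle class | 1.17 | 3.13 | 25.6 | 250.6 |
| Cycle, worst direction | 1.25 | 1.81 | 1.98 | 1.998 |

These values do not depend on the cluster sizes. With 250 variables per cluster, every partial correlation is below $0.004$ in absolute value, so small partial correlations are no safeguard in a dense network.

## 6. APPLICATION

The gene expression analysis of Gao and Massam has five clusters and retains five of the 15 possible edge classes. We classify all $\binom{15}5=3003$ such selections, assuming that each cluster has at least two genes. Let $x$ mark edge classes. Up to degree five, the tame components on $1,\dots,5$ labeled clusters are counted by

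$$1+x,\quad x(1+x)^2,\quad 3x^2+4x^3+3x^4+3x^5,\quad 4x^3+7x^4+6x^5,\quad 5x^4+5x^5.$$

Summing over the partitions of five clusters gives $5+65+140+130+150+50+1=541$ tame selections. Of these, 31 have no loss. The other 2462 selections, or 82%, have unbounded loss. These counts describe the models and say nothing about the loss at the parameter fitted in that study.

## 7. CONCLUSION

For clustered networks, full efficiency, bounded loss and guaranteed positive definiteness of the composite likelihood estimator can each be read from the cluster graph and its linked clusters. Theorem 1 covers arbitrary colorings. Theorems 2–4 cover clustered networks and ordinary graphs, and we leave their extension to arbitrary colorings open.

## SUPPLEMENTARY MATERIALS

### A. PROOF OF LEMMA 1 AND SOME REDUCTIONS

For $W\succ0$, a square matrix $Z$ with columns $Z_j$, and $D=\operatorname{diag}(d_j)\succ0$, put

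$$\phi_W(Z,D)=\operatorname{tr}(D^{-1}Z^TWZ)-\log\det D .$$

Its convexity is familiar (see Roycraft and Rajaratnam 2023). The second derivative in a nonzero direction $(\dot Z,\dot D)$ is

$$\sum_j\{2y_j^TWy_j/d_j+\dot d_j^2/d_j^2\}>0,\qquad y_j=\dot Z_j-Z_j\dot d_j/d_j .$$

Restrict $\phi_W$ to a linear space of pairs that meets its domain and on which $Z$ determines $D$. There $d_j\le c|Z|$, so $\phi_W\ge c'|Z|-\sum_j\log d_j$ with $c'>0$, and the sublevel sets are compact. The minimizer is therefore unique, and it is analytic in $W$ by the implicit function theorem. This applies to $f(\Theta)=\phi_C(\Theta,\operatorname{diag}\Theta)$.

Differentiating (3) at $C=\Sigma$ gives $d\hat\Theta=-\Pi_\Theta(\Theta\,dC\,\Theta)$. The limit law follows because $\sqrt n\,\Theta(C-\Sigma)\Theta\to\sqrt2\,\xi$ in law. The MLE obeys the same formula with the Fisher-orthogonal projection. For $A\in L$, the variance ratio of $\langle A,\cdot\rangle_\Theta$ is thus $\|\Pi_\Theta^*A\|^2_\Theta/\|A\|^2_\Theta$. Since $\Pi^*_\Theta$ vanishes on the Fisher complement of $L$, the maximum is $\|\Pi_\Theta\|^2$. Finally, (2) gives

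$$\lambda_{\min}(R)\|A\|_\Theta^2\le h(A,A)\le2\lambda_{\max}(R)\|A\|_\Theta^2,$$

and $\Pi_\Theta$ is a contraction for $h$. ∎

We use two reductions for clustered networks. First, rescaling each cluster preserves $L$, and both estimators are equivariant under it. We may therefore take $\Theta=R=I+O$, where $O$ has zero diagonal.

Second, call a matrix *invariant* if it is unchanged by permutations within clusters, and let $\bar B$ be the average of $B$ over these permutations. Then $\hat\Theta(C)=\hat\Theta(\bar C)$, $\Pi_\Theta B=\Pi_\Theta\bar B$, and $\|\bar B\|_\Theta\le\|B\|_\Theta$. An invariant symmetric matrix lies in $L^\perp$ exactly when it vanishes on the diagonal and on the edges of $\mathcal G$.

The law of $W=\Theta^{1/2}\bar C\Theta^{1/2}$ does not depend on $\Theta$. It consists of a scaled $k\times k$ Wishart block and independent scaled chi-square variables on the contrasts. For $n\ge k$ it has a density on the invariant positive definite matrices. The invariant symmetric matrices have dimension at most $k(k+3)/2$, so

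$$\mathbb E|W-I|^2\le k(k+3)/n. \tag{4}$$

At $\Theta=R$, the Frobenius adjoint of $\mathcal T$ is

$$\Psi(Y)=RY+YR-\operatorname{diag}(RYR),\qquad\text{with}\quad \operatorname{diag}\Psi(Y)=\operatorname{diag}(Y-OYO). \tag{5}$$

By (3), a matrix $R\in L$ with unit diagonal, definite or not, equals $\hat\Theta(C)$ exactly when

$$\Psi(C)-I\in L^\perp. \tag{6}$$

For $R\succ0$, write $(X,Y)=\operatorname{tr}(RXRY)$.

**Lemma 2.** *We have*
$$\frac1{\Lambda(R)}=\min_Y\ \max_{0\ne X\in L^\perp}\frac{(Y,X)^2}{(Y,Y)(X,X)},$$
*where $Y$ ranges over nonzero invariant symmetric matrices with $\Psi(Y)\in L^\perp$. If there are none, then $\Lambda(R)=1$.*

*Proof.* We may restrict $\Pi_R$ to invariant matrices without changing its norm. The norm of a projection is the reciprocal of the sine of the smallest angle between its range and its kernel. Since $h(A,RYR)=\operatorname{tr}\{A\Psi(Y)\}$, the kernel consists of the matrices $RYR$ with $\Psi(Y)\in L^\perp$. The Fisher complement of $L$ is $RL^\perp R$, and $\langle RXR,RYR\rangle_R=(X,Y)$. The inner maximum is therefore the squared sine of the angle between $RYR$ and $L$. ∎

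### B. PROOF OF THEOREM 1

Write $\Theta=D+O$. If $\Lambda(\Theta)=1$, then $\Pi_\Theta$ is Fisher-orthogonal. Its kernel is the Fisher complement of $\mathcal TL$, so $\mathcal TL=L$. In particular,

$$\mathcal T\Theta=\Theta D^{-1}\Theta=D+2O+OD^{-1}O\in L .$$

Under condition 1, the polynomial $OD^{-1}O$ in $(O,D^{-1})$ takes values in $L$ on an open set. Its coefficients lie in $L$, which is condition 3.

Under condition 3, the map $\Theta\mapsto\Theta D^{-1}\Theta$ takes values in $L$, so $\mathcal TL\subseteq L$. The MLE satisfies $\operatorname{tr}\{(C-\Sigma)A\}=0$ for all $A\in L$. By (3) it is a stationary point of $f$, and so equals $\hat\Theta$. This is condition 2, which clearly implies condition 1.

Assume condition 3, and let $T$ be the adjacency matrix of $\mathcal G$. Then $TT^{V_a}T\in L$ for every $a$. Hence $T^2$ vanishes on non-edges, and all components are complete. Conversely, a clustered network with complete components has $L$ closed under squaring. Every Jordan algebra satisfies condition 3, since it contains $ABA'+A'BA$ whenever it contains $A,B,A'$.

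It remains to derive closure under squaring from condition 3 when no component is a single edge. Let $\chi_i\in\mathbb R^k$ indicate the color of vertex $i$, and let $\nu_i$ be the sum of these vectors over its component. The $(i,j)$ entries of the matrices $TT^{V_a}T$ show that $\nu_i-\chi_i-\chi_j$ depends only on the color of the edge $ij$.

Let $ij$ and $i'j'$ have the same color, and let $u$ be a third vertex in the component of $ij$. By condition 3, after possibly exchanging $i'$ and $j'$, there is a vertex $u'$ with $\chi_{u'}=\chi_u$ such that $i'u'$ has the color of $iu$ and $j'u'$ has the color of $ju$. Subtracting the identities for $ij$ and $iu$ gives $\chi_j=\chi_{j'}$, and similarly $\chi_i=\chi_{i'}$. Each edge class therefore joins a fixed pair of vertex classes. Hence $DO+OD\in L$, and $\Theta^2=D^2+DO+OD+O^2\in L$. ∎

### C. PROOF OF THEOREM 2

*Part (a), upper bound.* Let $S$ be diagonal, with entries $1$ on one side and $-1$ on the other. Call $B$ *even* if $SBS=B$ and *odd* if $SBS=-B$. The matrix $O$ is odd, so its spectrum is symmetric and lies in $[-\rho,\rho]$.

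Let $Y$ be as in Lemma 2, with even part $K$. The matrix $\Psi(Y)$ is even and has zero diagonal. By (5),

$$Y=K-\tfrac12(OK+KO),\qquad X:=K-OKO\in L^\perp .$$

Here $X\ne0$, because $K\ne0$ and $\rho<1$.

Work in an orthonormal eigenbasis of $O$, with eigenvalues $s_i$. Each of $(Y,Y)$, $(Y,X)$ and $(X,X)$ has the form $\sum_{i,j}\psi(s_i,s_j)K_{ij}^2$ for a polynomial $\psi(s,t)$. Monomials of odd degree contribute nothing, since $\operatorname{tr}(O^aKO^bK)=0$ when $a+b$ is odd. Put $u=(s+t)/2$ and $v=st$. The entries of $Y$ and $X$ carry the factors $1-u$ and $1-v$, and the inner product carries the weight $1+v+2u$. We may therefore take, respectively,

$$\psi=(1+v)(1+u^2)-4u^2,\qquad(1-v)(1+v-2u^2),\qquad(1-v)^2(1+v).$$

The polynomial for $2(Y,X)-(Y,Y)$ is then

$$\psi_0=(1-v)^2-\tfrac14(1-3v)(s-t)^2 .$$

By symmetry assume $s\ge|t|$. We have $1-3v\le2(1-v)$. We also have $(1+s^2)(s-t)\le2s(1-v)$, because the difference is $(s+t)(1-s^2)$. Hence

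$$\psi_0\ge(1-v)^2\Big\{1-\frac{s(s-t)}{1+s^2}\Big\}=\frac{(1-v)^2(1+v)}{1+s^2}.$$

It follows that $2(Y,X)\ge(Y,Y)+(X,X)/(1+\rho^2)$. The arithmetic–geometric mean inequality and Lemma 2 give the bound.

*Part (a), equality.* Take clusters $a,c$ on one side and $b,d$ on the other. Put

$$O=\rho(z_a\vee z_b+z_c\vee z_d),\qquad K=z_a\vee z_c+z_b\vee z_d .$$

Then $K\in L^\perp$, $OK=KO\in L$, and $O^2K=\rho^2K$. By (1), $h(A,RK)=0$ for $A\in L$, so $\Pi_RK=-OK$. For $B=ROK=OK+\rho^2K$ we obtain

$$\Pi_RB=(1-\rho^2)OK=R(O-\rho^2I)K .$$

Thus $\|B\|_R^2=4\rho^2$ and $\|\Pi_RB\|_R^2=4\rho^2(1+\rho^2)$.

*Part (b), upper bound.* Let $Y$ be as in Lemma 2. Put $X=\Psi(Y)$, $B=RYR$ and $t=(Y,X)=h(B,B)>0$, and scale so that $(X,X)=1$. We have $RY+YR=X+\operatorname{diag}B$, and $X$ has zero diagonal. By (2),

$$4(Y,Y)\le|RY+YR|^2=|X|^2+|\operatorname{diag}B|^2\le|X|^2+t. \tag{7}$$

Let $N=RXR$ and $M=R^{1/2}XR^{1/2}$, and consider the unit vectors $r_j=R^{1/2}e_j$. Then $|M|=1$ and

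$$h(N,N)=\sum_j\{2|Mr_j|^2-(r_j^TMr_j)^2\}.$$

Each summand is at most 1, being the sum of squares over the first row and column of $M$ in an orthonormal basis that starts with $r_j$. The $r_j$ of the non-hub variables are orthonormal, so together they contribute at most 2. Hence $h(N,N)\le m+2$. Since $h(N,B)=(X,X)=1$, Cauchy–Schwarz gives $t\ge1/(m+2)$. With (7),

$$(Y,Y)/t^2\le\tfrac14\{|X|^2(m+2)^2+m+2\}.$$

It remains to show that $|X|\le1+2\sqrt{m_0}$. Write $X=X_0+\sum_aX_a$. Here $X_0$ is supported on the non-hubs, $a$ runs over the unlinked hubs of size at least two, and $X_a$ has a constant value $x_a$ off the diagonal of $V_a\times V_a$. On the contrasts of such a hub, $R$ acts as $1$ and $X$ as $-x_a$. Therefore

$$1=(X,X)\ge\sum_a(p_a-1)x_a^2=\sum_a|X_a|^2/p_a,$$

and so $\sum_a|X_a|\le\sqrt{m_0}$. Each of $X_0$ and the $X_a$ is supported on a set where the principal submatrix of $R$ is the identity, so its two norms agree. The triangle inequality gives $|X_0|\le1+\sqrt{m_0}$, and the claim follows.

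*Part (b), lower bound.* Choose non-hubs $i,j$ and share the hubs between them, forming disjoint cliques of sizes $k_1,k_2$ with $k_1+k_2=m+2$. Let $R$ be block diagonal, equal to $(1-\epsilon)\mathbf 1\mathbf 1^T+\epsilon I$ on each clique and to the identity elsewhere.

Put $X=e_i\vee e_j$ and solve $RY+YR=X$. Then $Y$ is supported between the two cliques, so $\Psi(Y)=X$. All other non-edges lie in other blocks, so this $X$ attains the inner maximum in Lemma 2.

Let $\mu_1,\mu_2$ be independent, with $\mu_r=(1-\epsilon)k_r+\epsilon$ with probability $1/k_r$ and $\mu_r=\epsilon$ otherwise. Diagonalizing the two blocks gives

$$\Lambda(R)\ge\frac{\mathbb E\{\mu_1\mu_2/(\mu_1+\mu_2)^2\}}{[\mathbb E\{\mu_1\mu_2/(\mu_1+\mu_2)\}]^2}\ \xrightarrow[\epsilon\downarrow0]{}\ 1+\frac{(m+2)^2}{4k_1k_2}(k_1-1)(k_2-1).$$

With $|k_1-k_2|\le1$, the limit is at least $1+\lfloor m^2/4\rfloor$. ∎

### D. PROOF OF THEOREM 3

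*Part (a).* Theorem 2 gives $\Lambda^*<\infty$. Put $\eta=|W-I|$. By (4), with probability at least $1-\alpha$,

$$\eta^2\le k(k+3)/(\alpha n)\le(9\Lambda^*)^{-2}.$$

On this event, move $C'$ along the segment from $\Sigma$ to $\bar C$. Write $\Theta'=\hat\Theta(C')$, $A=\Theta'-\Theta$ and $r=\|A\|_\Theta$. The quantity $r$ is continuous and starts at zero.

As long as $r\le r_0=1/(4\sqrt{\Lambda^*})$, we have $\Theta'\succ0$. Since $\Theta'\Sigma\Theta'-\Theta'=A+A\Sigma A$, equation (3) at $\Theta'$ gives

$$A=-\Pi_{\Theta'}\{\Theta'(C'-\Sigma)\Theta'+A\Sigma A\}.$$

Evaluating the norms after whitening by $\Sigma^{1/2}$, we find

$$\frac r{1+r}\le\|A\|_{\Theta'}\le\sqrt{\Lambda^*}\,\{(1+r)\eta+r\|A\|_{\Theta'}\}.$$

Hence $r\le\frac{25}{12}\sqrt{\Lambda^*}\,\eta<r_0$. So $r$ never reaches $r_0$, and the bound holds at $\bar C$.

*Part (b), Step 1: four obstructions.* If the network is not tame, then $\mathcal H$ has one of the following induced subgraphs:

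1. a path $a-b-c-d$;
2. a triangle $abc$ with a pendant edge $cd$;
3. a cycle $abcd$ with a further cluster $o$ adjacent to all four;
4. a path $a-c-d$ in which $a$ is linked.

Suppose a component has none of these. It is then complete multipartite (compare Olariu 1988). Otherwise, choose an edge $ab$ and a cluster $d$ adjacent to neither end, at the least possible distance from the edge. Minimality forces this distance to be two, and the intermediate cluster creates subgraph 1 or 2. Without subgraph 3, either at most one part has several clusters, or there are exactly two parts. Without subgraph 4, the clusters in a part with several clusters are unlinked. The component is therefore of split or bipartite type.

For each obstruction, define $R_0$ and $X$ by the table below, where $T_a$ is the adjacency matrix inside $V_a$.

| Case | $R_0-I$ | Orthogonal basis of $\ker R_0$ | $X$ | Edge |
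|---|---|---|---|---|
| 1 | $z_a\vee z_b+z_c\vee z_d$ | $z_a-z_b,\ z_c-z_d$ | $(z_a-z_b)\vee z_d$ | $bc$ |
| 2 | $z_a\vee z_b+2^{-1/2}(z_a+z_b+z_d)\vee z_c$ | $z_a-z_b,\ z_a+z_b-2\sqrt2z_c+2z_d$ | $(z_a-z_b)\vee z_d$ | $bc$ |
| 3 | $z_a\vee z_b+z_c\vee z_d+(z_c+z_d)\vee z_o$ | $z_a-z_b,\ z_c-z_d,\ z_c+z_d-2z_o$ | $z_a\vee z_c-z_b\vee z_d$ | $ao$ |
| 4 | $z_c\vee z_d-T_a/(p_a-1)$ | $z_a,\ z_c-z_d$ | $z_a\vee z_d$ | $ac$ |

Each $R_0$ lies in $L$ and has unit diagonal. On the span of the displayed $z$'s it is a Gram matrix of vectors in the plane, and on the complement it is positive definite. Let $P$ be the orthogonal projector onto $\ker R_0$, and put $Q=I-P$. In every case,

$$X\in L^\perp,\qquad QXQ=0,\qquad PXP\notin L^\perp. \tag{8}$$

The last assertion holds because $PXP$ is a nonzero constant on the edge class in the last column.

*Step 2: a consequence of (8).* There is a matrix $B_0=PB_0Q$ whose Frobenius projection $PA_0$ onto $PL=\{PA:A\in L\}$ satisfies $PA_0P\ne0$.

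Otherwise the projection onto $PL$ would preserve the range of the orthogonal projection $Z\mapsto PZQ$, and the two projections would commute. For each $A\in L$ we would then have $PAP=PA-PAQ=PA'$ for some $A'\in L$. By symmetry, $A'=PAP+QA'Q$. Hence $0=\operatorname{tr}(XA')=\operatorname{tr}(PXPA)$, contradicting (8).

*Step 3: the loss.* Work at $\Theta=R_\epsilon$, where $\Sigma P=P/\epsilon$. For symmetric $A$, Cauchy–Schwarz gives $|(QA)_{jj}|\le|\Sigma^{1/2}QAe_j|$. Thus

$$|\operatorname{diag}A|^2\le2|PA|^2+2|\Sigma^{1/2}QA|^2 .$$

By (1), $\epsilon h(A,A)\ge2(1-\epsilon)|PA|^2$. Also $\epsilon h(A,A)\to2|PA|^2$ for fixed $A$.

Put $B=B_0+B_0^T$ and $A_\epsilon=\Pi_{R_\epsilon}B$. Then $PB=B_0$, and $A_\epsilon$ is at least as close to $B$ as $A_0$ is in the $h$-norm. Therefore

$$\limsup_{\epsilon\downarrow0}|B_0-PA_\epsilon|\le|B_0-PA_0|,$$

and Pythagoras' theorem gives $PA_\epsilon\to PA_0$. It follows that

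$$\|A_\epsilon\|_{R_\epsilon}^2\ge|PA_\epsilon P|^2/\epsilon^2\ge c/\epsilon^2$$

for some $c>0$ and all small $\epsilon$. On the other hand $\|B\|_{R_\epsilon}^2=O(1/\epsilon)$, because $PBP=0$. Since $\kappa(R_\epsilon)\le p/\epsilon$, the first claim follows.

*Step 4: a limit at fixed sample size.* Fix $W\succ0$ and take $C=R_\epsilon^{-1/2}WR_\epsilon^{-1/2}$. Let $L_0=\{K\in L:PK=0\}$, and let $L_1$ be a complement of $L_0$ in $L$. Write a candidate estimate as $K+\sqrt\epsilon A$, with $K\in L_0$ and $A\in L_1$.

Let $G$ be the Moore–Penrose inverse of $R_0^{1/2}$. Locally uniformly on $\{\operatorname{diag}K\succ0\}$,

$$f(K+\sqrt\epsilon A)\longrightarrow\phi_W(Z,D),\qquad Z=GK+PA,\quad D=\operatorname{diag}K .$$

The map $(K,A)\mapsto Z$ is injective, since $QZ=GK$ and $PZ=PA$. By Section A, the limit has a unique minimizer $(K(W),A(W))$, analytic in $W$. All these functions are convex, so their minimizers converge to it. Consequently,

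$$\epsilon^{-1/2}P\hat\Theta P\longrightarrow M(W):=PA(W)P. \tag{9}$$

Since $PL_1=PL$, stationarity in $A$ reads

$$\operatorname{tr}(D^{-1}A'PWZ)=0\qquad\text{for all }A'\in L. \tag{10}$$

Take $A'=D$ and use $ZP=M(W)$. This gives $\operatorname{tr}\{WM(W)\}=0$. Thus $M(W)$ has a negative eigenvalue unless it is zero.

At $W=I$ we have $\hat\Theta=R_\epsilon$, so $K(I)=R_0$, $A(I)=0$, $D=I$ and $Z=R_0^{1/2}$. In particular $PWZ=0$ there. Differentiating (10) at $W=I$ shows that $P\dot WR_0^{1/2}+P\dot A$ is orthogonal to $PL$. For $\dot W=-(B_0G+GB_0^T)$, the first term is $-B_0$. Hence $P\dot A=PA_0$ and $\dot M=PA_0P\ne0$.

So $M$ is not identically zero. By (9), $M(W)=M(\bar W)$, and hence $M$ is a nonzero analytic function on the cone of invariant positive definite matrices. Its zero set there has measure zero. For $n\ge k$ the random matrix $W$ has a density on this cone that does not depend on $\epsilon$. By (9), almost surely $\hat\Theta$ has a negative eigenvalue for all small $\epsilon$. Dominated convergence completes the proof. ∎

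### E. PROOF OF THEOREM 4

It suffices to treat one component of $\mathcal H$ with at least two clusters. If $\mathcal G$ is complete, Theorem 1 applies.

Suppose $\mathcal G$ is complete bipartite. Take $C$ invariant and rescale so that $\hat\Theta=R=I+O$. By (6), $RC+CR$ is even in the sense of Section C. If $Ov=sv$ with $v\ne0$, then $w=Sv$ satisfies $Ow=-sw$. An even quadratic form takes the same value at $v$ and $w$, so

$$(1+s)\,v^TCv=(1-s)\,w^TCw .$$

Hence $|s|<1$, and $R\succ0$.

For the converse, Theorem 3(b) leaves only components of split type for which $\mathcal G$ is neither complete nor complete bipartite. In such a component, either the non-hubs or one unlinked hub form an independent set $N$ of $q\ge2$ variables, joined to all the others. The complement of $N$ contains an edge. Let $x=\mathbf 1_N/\sqrt q$, and let $I_N$ be the diagonal indicator of $N$. Define a projector $F$, of rank $r\geq2$, and a unit vector $y$ in its range as follows.

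- If some cluster $b$ outside $N$ is linked, put $F=T^{V_b}$ and $y=z_b$.
- Otherwise take adjacent clusters $b,c$ outside $N$, and put $F=z_bz_b^T+z_cz_c^T$ and $y=(z_b+z_c)/\sqrt2$.

In both cases $F$ vanishes on the edges of $\mathcal G$. Put $F_0=F-yy^T$ and $\delta=1/(2r-2)$, and fix $s>0$ with $3/2<s^2<25/16$. Define

$$R=I+s\,x\vee y+\tfrac12yy^T-\delta F_0\in L,$$

$$C=c_0\big(xx^T+yy^T-\tfrac45s\,x\vee y\big)+c_1(I_N-xx^T)+c_2F_0+(I-I_N-F).$$

On the span of $x$ and $y$, the matrix $R$ has determinant $3/2-s^2<0$. The matrix $C$ is positive definite whenever $c_0,c_1,c_2>0$. We choose these constants so that (6) holds.

Put $w=c_0(3/2-4s^2/5)$ and $c_2=w/(1-\delta)$. Then $RC+CR$ equals $2wF+2(I-I_N-F)$ plus a matrix supported on $N\times N$. It vanishes on all edges, so the edge equations hold.

By (5), the vertex equations ask that $C-OCO$ have trace $p_a$ on each cluster. On the complement of $N$ this matrix is

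$$\gamma yy^T+\gamma'F_0+(I-I_N-F),\qquad\gamma=c_0(3/4-s^2/5),\quad\gamma'=c_2(1-\delta^2).$$

The equations there reduce to $\gamma+(r-1)\gamma'=r$, which determines $c_0>0$. On $N$ the matrix has constant diagonal and trace $c_0(1-s^2)+(q-1)c_1$. Setting this trace equal to $q$ determines $c_1>0$. Thus $\hat\Theta(C)=R$, which is indefinite. ∎
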